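# Quadratic Weighted Automata: Length Distributions and Band-Limited Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many states a quadratic weighted automaton (QWA) needs for the length of its strings to follow a prescribed shape, placed far from the origin. For every shape, we compute the asymptotic number of states per unit of delay. With two or more letters, it is the least Lebesgue measure of a set $S$ such that the shape is a sum of squares of real functions with spectrum in $S$. We also obtain exact formulas for one-letter QWAs and for weighted automata with nonnegative values. It follows that a second letter can reduce the size of a QWA by an unbounded factor, while further letters save nothing. Neither QWAs nor weighted automata are within a constant factor of the other.

**Keywords:** weighted automata, length distributions, band-limited functions, sums of squares.

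## 1. Introduction

Bailly (2011) proposed to model a distribution on $\Sigma^*$ by the square of a rational series, which rules out negative probabilities. These QWAs are closely related to uniform Born machines (Srinivasan et al., 2020). A QWA is normalized over strings of all lengths, so it must also decide when to stop. When the strings to be modeled are long and of similar lengths, counting may take up many of its states. This paper asks which distributions of the length those states can produce.

Earlier work, done in other vocabularies, concerns the variance $\sigma^2$ of a stopping time with mean $\mu$.

- A $d$-state Markov chain satisfies $\sigma^2\ge\mu^2/d-\mu$ (Aldous and Shepp, 1987; Telek, 2000).
- Quantum clocks of dimension $d$, the continuous-time analogues of QWAs, reach $\mu^2/\sigma^2\ge d^{2-o(1)}$ (Woods et al., 2022). Yang and Renner (2020) proved $\mu^2/\sigma^2=O(d^2)$. Olamaei et al. (2026) study the question in discrete time.
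- Matrix-exponential laws, the analogues of weighted automata (WAs), were optimized numerically by Horváth et al. (2020). Battagliola and Peralta (2026a,b) solved the case of real poles and gave a trigonometric construction of order $d^2$.

These results indicate that $\mu/d$ is the finest scale on which a QWA controls the length. They do not say which distributions occur on that scale. We determine all of them, for QWAs over each alphabet and for WAs (Theorem 2). To our knowledge, the question has not been considered before.

The main difficulty is the lower bound over an arbitrary alphabet, where the letters read so far may carry information about time. Like Yang and Renner, we compare the states of the automaton at different times. We show that, around a well-chosen time, the automata converge to a system on which time acts by a unitary group. Fawzi et al. (2015) showed that semidefinite factorizations with a symmetry yield sums of squares. Here the symmetry has to be proved. The use of spectral measure to count degrees of freedom per unit of time goes back to Landau (1967).

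Section 2 gives the definitions and the main theorem, and Section 3 the constructions. Sections 4, 5 and 6 prove the lower bounds for WAs, general QWAs and one-letter QWAs. Section 7 compares the three models, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Tools

For a series $r:\Sigma^*\to\mathbb R$ and a string $u$, put $\dot ur(w)=r(uw)$. The series $\dot ur$ span the *residual space* of $r$. Its dimension, the *rank* of $r$, is the least number of states of a WA computing $r$. A *$d$-state WA distribution* is a probability distribution of rank at most $d$. A *$d$-state QWA distribution* is a probability distribution $r^2$ with $r$ of rank at most $d$.

We write $e(x)=e^{2\pi ix}$, $\hat g(\xi)=\int g(x)e(-\xi x)\,dx$ and $\tau_yg=g(\cdot+y)$. The Lebesgue measure of $S$ is $|S|$. The *spectrum* of a function or a measure is $\operatorname{sp}(g)=\{\xi:\hat g(\xi)\ne0\}$, up to null sets. If $g\in L^2(\mathbb R)$, possibly vector-valued, has a spectrum of finite measure, then $g$ is continuous and
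$$|g(x)|^2\le|\operatorname{sp}(g)|\,\|g\|_2^2. \tag{1}$$
The space of real continuous functions vanishing at infinity is $C_0$, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2. Cost of a law

Fix positive integers $n_k$ and positive reals $h_k$ such that
$$h_k\to0,\qquad D_k:=n_kh_k\to\infty.$$
The target length is $n_k$, the scale of the fluctuations is $1/h_k$, and $D_k$ is the delay measured on that scale. We often omit the index $k$, and we put $x_s=h(s-n)$.

**Definition 1** *A sequence of distributions $p_k$ on $\Sigma^*$* realizes *a probability law $\nu$ on $\mathbb R$ if the law $\nu_k$ of $h_k(|w|-n_k)$ under $p_k$ converges weakly to $\nu$. The* cost *of $\nu$ for a class of automata is the infimum of $\liminf d_k/D_k$ over the realizing sequences in which $p_k$ is a $d_k$-state distribution of the class.*

We write $c_{\rm WA}$ for the cost for WAs, and $c_m$ for the cost for QWAs over $m$ letters.

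**Theorem 2** *For every probability law $\nu$ on $\mathbb R$, the following hold.*

*(a) Over any alphabet, $c_{\rm WA}(\nu)=|\operatorname{sp}(\nu)|$.*

*(b) For every $m\ge2$,*
$$c_m(\nu)=\min\Big|\bigcup_j\operatorname{sp}(g_j)\Big|,$$
*over the sequences of real $g_j\in L^2(\mathbb R)$ such that $\nu$ has density $\sum_jg_j^2$.*

*(c) Over one letter,*
$$c_1(\nu)=\min\Big(|\operatorname{sp}(g_1)|+|\operatorname{sp}(g_2)|+2\sum_{j\ge3}|\operatorname{sp}(g_j)|\Big),$$
*over the sequences of complex $g_j\in L^2(\mathbb R)$, with $g_1,g_2$ real, such that $\nu$ has density $\sum_j|g_j|^2$.*

Terms may be zero, and a minimum over the empty set is $\infty$. In particular, the costs do not depend on $(n_k,h_k)$. The theorem is the combination of Propositions 5, 6, 7 and 11.

### 2.3. Example

By (1), a law of finite cost $c_2$ has a continuous density bounded by $c_2$. Its variance is thus at least $1/(12c_2^2)$, which recovers the scale $\mu/d$ of the introduction.

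The function $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ has spectrum $[-\frac12,\frac12]$ and value $1$ at $0$. So the density $\operatorname{sinc}^2$ has $c_1=c_2=1$ and $c_{\rm WA}=2$.

If $\int e^{\delta|x|}d\nu<\infty$ for some $\delta>0$, then $\hat\nu$ and all possible $\hat g_j$ are analytic, and every cost is infinite. This covers the Gaussian and the uniform laws.

### 2.4. Operators

We use three classical results. Hilbert spaces are complex and separable.

**Proposition 3**

*(i) (Arveson, 1976, §1.4.) Let $\mathcal A$ be a C\*-algebra of compact operators. Its identity representation has pairwise inequivalent irreducible subrepresentations $\pi_i$, on spaces $H_i$, which identify $\mathcal A$ with $\bigoplus_i\mathcal K(H_i)$. Here $\mathcal K$ denotes the compact operators. Every nondegenerate representation of $\mathcal A$ is a direct sum of copies of the $\pi_i$.*

*(ii) (Bargmann, 1954.) A pointwise norm-continuous one-parameter group of automorphisms of $\mathcal K(H)$ has the form $Z\mapsto U_yZU_y^*$, where $U$ is a strongly continuous unitary group. The group $U$ is unique up to a character $e(\gamma y)$.*

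*(iii) (Covariant Naimark–Mackey dilation; Cattaneo, 1979.) Let $F$ be a positive operator-valued measure on $\mathbb R$ whose total mass is the identity of $H$. Suppose that $U_yF(\varphi)U_y^*=F(\tau_y\varphi)$ for a strongly continuous unitary group $U$ and all $\varphi\in C_0$. Then there is an isometry $W:H\to L^2(\mathbb R;\ell^2)$ such that $WU_y=\tau_yW$ and $F(\varphi)=W^*\varphi W$.*

## 3. Constructions

As in Horváth et al. (2020), we use damped trigonometric polynomials. Suppose that $g,g'\in L^1$ and that $\operatorname{sp}(g)$ is bounded. For $P,A>0$, put
$$g^P(x)=\sum_{j\in\mathbb Z}g(x+jP)=\frac1P\sum_{j\in\mathbb Z}\hat g(j/P)e(jx/P),\qquad G(x)=e^{-Ax/D}g^P(x).$$
The sequence $s\mapsto G(x_s)$ is a combination of geometric sequences, one for each $j$ with $\hat g(j/P)\neq0$.

**Lemma 4** *Let $\eta>0$ and $P_k\ge(1+\eta)D_k$. Given finitely many such functions $g$, one can choose $A_k$ so that each of them satisfies*
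$$h\sum_{s\ge0}|G(x_s)-g(x_s)|^q\to0\qquad(q=1,2).$$

**Proof** On $[-D,\infty)$, an integrable function $v$ satisfies $\sup|v|\le\|v'\|_1$ and $h\sum_s|v(x_s)|\le\|v\|_1+h\|v'\|_1$. It therefore suffices that $G-g\to0$ on this half-line for the norm $\|v\|=\|v\|_1+\|v'\|_1$.

First fix $A$. The intervals $J=[-D,P-D)$ exhaust $\mathbb R$. The norm of $g^P-g$ on $J$ is at most the norm of $g$ outside $J$, which tends to $0$. On $J$, the factor $e^{-Ax/D}$ is bounded by $e^A$ and tends pointwise to $1$, and its derivative tends uniformly to $0$. Hence $G-g\to0$ on $J$.

On $J+jP$ with $j\ge1$, the norm of $g^P$ is at most $\|g\|$, and $e^{-Ax/D}\le e^{-Aj\eta}$. So $\limsup\|G-g\|\le\|g\|\sum_{j\ge1}e^{-Aj\eta}$. Now let $A_k\to\infty$ slowly enough. ■

**Proposition 5** *In each case of Theorem 2, let $c$ be the right-hand side, read as an infimum. If $c<\infty$, then $\nu$ is realized with $\limsup d_k/D_k\le c$.*

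**Proof** By a diagonal argument, the set of pairs $(\nu,c)$ for which this conclusion holds is closed. We may thus approximate $\nu$ weakly and allow an arbitrarily small loss in $c$. All series below are to be normalized.

(a) Convolve $\nu$ with a narrow Schwartz probability density of bounded spectrum. This gives a density $f$ with $f'\in L^1$ and bounded spectrum $S\subset\operatorname{sp}(\nu)$. Let $u=(1+\eta)^{-2}/D$, and draw $1/P$ uniformly in $[u,(1+\eta)u]$. The expected number of $j\neq0$ with $j/P\in S$ is
$$\frac1{\eta u}\int_S\ \sum_{j\ge1:\ u\le|\xi|/j\le(1+\eta)u}\frac1j\ d\xi .$$
The inner sum is uniformly bounded and tends to $\log(1+\eta)\le\eta$. So some $P\ge(1+\eta)D$ gives at most $(1+\eta)^2(|S|+o(1))D$ frequencies. Apply Lemma 4 to $g=f$, and put $p(\mathtt a^s)=G(x_s)\ge0$.

(b) Keep finitely many functions $g_1,\dots,g_M$. Restrict the $\hat g_j$ to a symmetric compact subset of the union of their spectra, and convolve them with a narrow, even, smooth bump. We may thus assume that the $g_j$ are real Schwartz functions with spectra in a finite union $S$ of bounded intervals, with $|S|\le c+\eta$. Take $P=(1+\eta)D$ and put
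$$r(\mathtt b^j\mathtt a^s)=G_j(x_s)\qquad(1\le j\le M,\ s\ge0),$$
with $r=0$ elsewhere. Apart from those by $\varepsilon,\mathtt b,\dots,\mathtt b^M$, the residuals lie in the span of $P|S|+O(1)$ geometric series on $\mathtt a^*$. So $r$ has rank at most $P|S|+O(1)$. By Lemma 4, $r^2$ realizes $\sum g_j^2$.

(c) Smooth each $g_j$ separately in the same way, using symmetric sets only for $j=1,2$. Choose distinct $\vartheta_3,\dots,\vartheta_M$ in $(0,\frac12)$, and put
$$r(\mathtt a^s)=G_1(x_s)+(-1)^sG_2(x_s)+\sqrt2\,\operatorname{Re}\sum_{j=3}^M e(\vartheta_js)G_j(x_s).$$
Counting geometric sequences gives the required rank. In $r^2$, every term other than the $|G_j|^2$ carries a factor $e(\vartheta s)$ with a fixed $\vartheta\notin\mathbb Z$. These terms tend weakly to $0$, by Lemma 4 and summation by parts. ■

## 4. Weighted Automata

**Proposition 6** *If $d_k$-state WA distributions realize $\nu$, then $|\operatorname{sp}(\nu)|\le\liminf d_k/D_k$.*

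**Proof** The function $R(z)=\sum_wp(w)z^{|w|}$ is a quotient $R_1/R_2$ of coprime polynomials of degree at most $d$. It is bounded on the unit disc, so $R_2$ has no zero on the unit circle. There, $\operatorname{Im}R$ has the sign of the trigonometric polynomial $\operatorname{Im}(R_1\overline{R_2})$, and so changes sign at most $2d$ times.

We have $R(e(-h\xi))=e(-D\xi)\hat\nu_k(\xi)$. Let $J$ be a compact interval on which $\hat\nu$ does not vanish. Since $\hat\nu_k\to\hat\nu$ uniformly on $J$, the argument of $R(e(-h\xi))$ changes by $-2\pi D|J|+O(1)$ across $J$. This forces at least $2D|J|-O(1)$ sign changes.

For large $k$, finitely many disjoint intervals $J$ map to disjoint arcs of the circle. Their total length is therefore at most $\liminf d/D$. Such unions exhaust the measure of the open set $\operatorname{sp}(\nu)$. ■

## 5. QWAs over an Arbitrary Alphabet

**Proposition 7** *Suppose that $d_k$-state QWA distributions realize $\nu$ and that $\liminf d_k/D_k=c<\infty$. Then $\nu$ has a density $\sum g_j^2$ with real $g_j$ and $|\bigcup\operatorname{sp}(g_j)|\le c$. The alphabet may depend on $k$.*

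We pass to subsequences freely, and assume $d/D\to c$.

### 5.1. Approximate invariance

Let $E\subset\ell^2(\Sigma^*)$ be the residual space of $r=r_k$. For $t\ge0$ and $\varphi\in C_0$, define symmetric operators on $E$ by
$$\langle q,F_t(\varphi)q\rangle=\sum_w\varphi(x_{t+|w|})\,q(w)^2,\qquad \rho_t=\sum_{|u|=t}(\dot ur)(\dot ur)^T .$$
The map $F_t$ is positive and contractive, $F_{t+m}(\varphi)=F_t(\tau_{hm}\varphi)$, and $\operatorname{tr}\rho_t\le1$. If $\varphi(x_s)=0$ for $s<t$, then
$$\operatorname{tr}\rho_tF_t(\varphi)=\int\varphi\,d\nu_k. \tag{2}$$

For $m\ge0$, let $V:E\to E^{\Sigma^m}$ be the contraction $q\mapsto(\dot uq)_{|u|=m}$. Operators on $E$ act on $E^{\Sigma^m}$ coordinatewise. Then
$$\operatorname{tr}\rho_tV^TZV=\operatorname{tr}\rho_{t+m}Z,\qquad V^TF_{t+m}(\varphi)V=F_t(\varphi). \tag{3}$$
The first identity holds for every $Z$. The second holds when $\varphi(x_s)=0$ for $s<t+m$.

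Let $\mathcal W$ be the set of integers $t$ with $-D+\sqrt D\le x_t\le-\sqrt D$. It has $(1+o(1))n$ elements. We write $\operatorname{avg}$ for the average over $t\in\mathcal W$.

By (2), the expectation of a single operator $F_t(\varphi)$ does not depend on $t\in\mathcal W$ when $\varphi$ has compact support and $k$ is large. The next lemma extends this to products. It is an averaged form of the multiplicative domain argument of Choi (1974).

**Lemma 8** *Let $\varphi_1,\dots,\varphi_l\in C_0$ have compact support and norm at most $1$. Put $Y_t=F_t(\varphi_1)\cdots F_t(\varphi_l)$. If $m=m_k$ are integers with $m=O(1/h)$, then*
$$\operatorname{avg}\,|\operatorname{tr}\rho_{t+m}Y_{t+m}-\operatorname{tr}\rho_tY_t|\to0 .$$

**Proof** Shifting $\mathcal W$ by $m$ changes a fraction $O(1/D)$ of its elements, so we may assume $m\ge0$. For large $k$, (3) then holds for every $t\in\mathcal W$ and every $\varphi_i$. Put
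$$\epsilon_t(Y)=\|(Y_{t+m}V-VY_t)\rho_t^{1/2}\|_F .$$
We show by induction on $l$ that $\operatorname{avg}\epsilon_t(Y)\to0$. This is trivial for the empty product.

Suppose that it holds for $Y$, and let $Z_t=F_t(\varphi)$ be a further factor. Put $N_t=Y_t\rho_t^{1/2}$ and $B_t=\|Z_tN_t\|_F^2\in[0,1]$. Then
$$\epsilon_t(ZY)\le\epsilon_t(Y)+\|(Z_{t+m}V-VZ_t)N_t\|_F .$$
Expand the square of the last norm. The cross term is $-2B_t$ by (3), and $\|VZ_tN_t\|_F^2\le B_t$. The norm $\|Z_{t+m}VN_t\|_F$ is at most $1$, and it is within $\epsilon_t(Y)$ of
$$\|Z_{t+m}Y_{t+m}V\rho_t^{1/2}\|_F=B_{t+m}^{1/2}.$$
Hence
$$\|(Z_{t+m}V-VZ_t)N_t\|_F^2\le B_{t+m}-B_t+2\epsilon_t(Y).$$
The average of $B_{t+m}-B_t$ telescopes and is $O(m/n)=O(1/D)$. This completes the induction.

Finally, (3) gives
$$\operatorname{tr}\rho_{t+m}Z_{t+m}Y_{t+m}-\operatorname{tr}\rho_tZ_tY_t=\operatorname{tr}\big(\rho_t^{1/2}V^TZ_{t+m}(Y_{t+m}V-VY_t)\rho_t^{1/2}\big),$$
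which is at most $\epsilon_t(Y)$ in absolute value. ■

### 5.2. Passing to the limit

Let $\theta(x)=e^{-|x|}$.

**Lemma 9** *There are a positive linear contraction $F$ from $C_0$ to the compact real symmetric matrices on $\ell^2$, and positive operators $\rho^y$ ($y\in\mathbb R$) of trace at most $1$, such that*
$$\operatorname{tr}F(\theta)\le c\int\theta,\qquad\operatorname{tr}\rho^0F(\varphi)=\int\varphi\,d\nu, \tag{4}$$
$$\operatorname{tr}\rho^yF(\tau_y\varphi_1)\cdots F(\tau_y\varphi_l)=\operatorname{tr}\rho^0F(\varphi_1)\cdots F(\varphi_l) \tag{5}$$
*for all $y$, all $l\ge1$, and all $\varphi,\varphi_i\in C_0$.*

**Proof** *Choice of a time.* Let $(q_i)$ be an orthonormal basis of $E$. Then
$$\operatorname{avg}\operatorname{tr}F_t(\theta)=\sum_{i,w}q_i(w)^2\operatorname{avg}\theta(x_{t+|w|})\le\frac d{\#\mathcal W}\sum_{j\in\mathbb Z}\theta(hj)\longrightarrow c\int\theta .$$
Fix a countable set of compactly supported functions that is dense in the unit ball of $C_0$. Enumerate the pairs formed by a finite sequence from this set and a rational $y$. Give weight $2^{-i}$ to the absolute difference in Lemma 8 for the $i$-th pair, with $m=\lfloor y/h\rfloor$, and let $\Delta(t)$ be the weighted sum. Then $\operatorname{avg}\Delta\le\delta_k^2$ for some positive $\delta_k\to0$.

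Let $t_k\in\mathcal W$ minimize $\operatorname{tr}F_t(\theta)+\Delta(t)/\delta_k$. Then $\limsup\operatorname{tr}F_{t_k}(\theta)\le c\int\theta$ and $\Delta(t_k)\to0$.

*Compactness.* Identify $E$ with the first coordinates of $\ell^2$ through an eigenbasis of $F_{t_k}(\theta)$, ordered by decreasing eigenvalue. Extend all operators by zero. The $j$-th eigenvalue is $O(1/j)$, uniformly in $k$. If $|\varphi|\le\theta$, Cauchy–Schwarz gives
$$\|F_{t_k}(\varphi)q\|^2\le\langle q,F_{t_k}(\theta)q\rangle .$$
So $F_{t_k}(\varphi)$ is within $O(j^{-1/2})$, in operator norm, of its upper left $j\times j$ block. Multiples of such $\varphi$ are dense in $C_0$. Along a subsequence, $F_{t_k}(\varphi)$ therefore converges in norm to a compact operator $F(\varphi)$ for every $\varphi\in C_0$.

We may also assume that, for each rational $y$, $\rho_{t_k+\lfloor y/h\rfloor}$ converges to some $\rho^y$ when tested against compact operators. Fatou's lemma and (2) give (4). Since $\Delta(t_k)\to0$, (5) holds for rational $y$. For any other $y$, take a weak\* limit point of $\rho^{y'}$ as rationals $y'$ tend to $y$. ■

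### 5.3. Invariant blocks

Let $\mathcal A$ be the C\*-algebra generated by the $F(\varphi)$ on complex $\ell^2$. With the notation of Proposition 3(i), put $F_i=\pi_i\circ F$. By (4), there are positive operators $\sigma_i$ on $H_i$ such that
$$\sum_i\operatorname{tr}\sigma_i\le1,\qquad\sum_i\operatorname{tr}\sigma_iF_i(\varphi)=\int\varphi\,d\nu,\qquad\sum_i\operatorname{tr}F_i(\theta)\le c\int\theta. \tag{6}$$
Call $i$ *invariant* if $F_i\circ\tau_y$ is unitarily equivalent to $F_i$ for every $y$.

**Lemma 10** *If $\sigma_i\neq0$, then $i$ is invariant.*

**Proof** Write $Y(F)$ for a noncommutative polynomial, without constant term, in the operators $F(\varphi)$. Let $\mathcal G_y$ be the closure of $\mathcal A(\rho^y)^{1/2}$ in the Frobenius norm. The algebra $\mathcal A$ acts on it by left multiplication. By (5), the map
$$Y(F)(\rho^0)^{1/2}\mapsto Y(F\circ\tau_y)(\rho^y)^{1/2}$$
extends to a unitary $\mathcal G_0\to\mathcal G_y$ that carries the action of $F(\varphi)$ to that of $F(\tau_y\varphi)$.

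Since $\sigma_i\ne0$, the representation $\pi_i$ occurs in $\mathcal G_0$. The space $\mathcal G_y$ is a sum of copies of the $\pi_j$, so $F_i$ is equivalent to some $F_j\circ\tau_y$. As $y$ is arbitrary, every translate of $F_i$ is equivalent to some $F_j$.

Choose $Y$ such that $Y(F)$ is at distance less than $1/3$ from a rank-one projection in the summand $\mathcal K(H_i)$. Then $\|Y(F_i)\|>2/3$, and $\|Y(F_j)\|<1/3$ for $j\neq i$. The continuous function $y\mapsto\|Y(F_i\circ\tau_y)\|$ thus avoids $[1/3,2/3]$. It exceeds $2/3$ at $0$, hence everywhere, and so every translate is equivalent to $F_i$. ■

**Proof [of Proposition 7]** *Dilation.* Let $i$ be invariant. The maps $F_i(\varphi)\mapsto F_i(\tau_y\varphi)$ extend to a pointwise norm-continuous group of automorphisms of $\mathcal K(H_i)$. By Proposition 3(ii), it is implemented by a unitary group $U^i$.

View $F_i$ as a positive operator-valued measure. Its total mass $C_i\le1$ commutes with $U^i$. Apply Proposition 3(iii) to the compression of $F_i$ to $H_i'=\ker(1-C_i)$. This gives an isometry $W_i:H_i'\to L^2(\mathbb R;\ell^2)$.

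*Size of the spectrum.* The projection $\Pi_i=W_iW_i^*$ commutes with translations. It is therefore a Fourier multiplier with a projection-valued symbol $\Pi_i(\xi)$. Put $S_i=\{\xi:\Pi_i(\xi)\ne0\}$. On the Fourier side, $\theta^{1/2}\Pi_i$ has kernel $\widehat{\theta^{1/2}}(\xi'-\xi)\Pi_i(\xi)$. Hence
$$\operatorname{tr}F_i(\theta)\ge\|\theta^{1/2}\Pi_i\|_F^2=\int\theta\cdot\int\operatorname{rank}\Pi_i(\xi)\,d\xi\ge|S_i|\int\theta .$$
By (6), the sum of $|S_i|$ over the invariant $i$ is at most $c$.

*Symmetry.* The spectral measure of $U^i$ on $H_i'$ is equivalent to Lebesgue measure on $S_i$. Multiplying $U^i$ by a character translates $S_i$, and this is the only freedom.

The matrices $F(\varphi)$ are real, so complex conjugation maps each $F_i$ antiunitarily to some $F_{\bar\imath}$. If $i$ is invariant, then so is $\bar\imath$, and $S_{\bar\imath}$ is a translate of $-S_i$. We choose the characters so that $S_{\bar\imath}=-S_i$. This is possible even when $\bar\imath=i$: if $-S_i=S_i+\gamma$, then $S_i+\gamma/2$ is symmetric. The set $S=\bigcup S_i$ is now symmetric, and $|S|\le c$.

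*The density.* Letting $\varphi$ increase to $1$ in (6) gives $\sum\operatorname{tr}\sigma_iC_i=1\ge\sum\operatorname{tr}\sigma_i$. So $\sigma_i$ is supported in $H_i'$, and we can write $\sigma_i=\sum_lv_{il}v_{il}^*$ with $v_{il}\in H_i'$. By Lemma 10 and (6),
$$\int\varphi\,d\nu=\int\varphi(x)\sum_{i,l}\|(W_iv_{il})(x)\|^2\,dx .$$
Each coordinate of each $W_iv_{il}$ has spectrum in $S$. Since $S$ is symmetric, so do its real and imaginary parts. These are the functions $g_j$. ■

## 6. QWAs over One Letter

**Proposition 11** *If $|\Sigma|=1$ in Proposition 7, then $\nu$ has a density $\sum|g_j|^2$ with $g_1,g_2$ real and*
$$|\operatorname{sp}(g_1)|+|\operatorname{sp}(g_2)|+2\sum_{j\ge3}|\operatorname{sp}(g_j)|\le c.$$

Assume again that $d/D\to c$, and write $r(s)$ for $r(\mathtt a^s)$. On the circle $\mathbb T_k=\mathbb R/h^{-1}\mathbb Z$, put
$$\psi_k(\xi)=\sqrt h\sum_sr(s)e(-\xi x_s).$$
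Then $\|\psi_k\|_2=1$ and $\hat\nu_k(\zeta)=\int\psi_k(\xi+\zeta)\overline{\psi_k(\xi)}\,d\xi$.

**Lemma 12** *For large $k$, there are sets $S_k\subset\mathbb T_k$ with $|S_k|\le d/D$ and $\int_{S_k}|\psi_k|^2\to1$.*

**Proof** Let $v$ be the truncation of $r$ to $|x_s|\le\sqrt D/2$, and let $\psi$ be its transform. Tightness gives $\|r-v\|_2\to0$. For $t\in\mathcal W$, the vector $v_t=v(\cdot+t)$ is supported in $\{1,\dots,n-1\}$.

Let $\Pi$ be the orthogonal projection of $\mathbb C^n$ onto the span of the residuals restricted to $\{0,\dots,n-1\}$. Its rank is at most $d$. Each $v_t$ is within $\|r-v\|_2$ of its range, so
$$\frac1n\sum_{t\in\mathcal W}\|\Pi v_t\|^2=1-o(1).$$

Fix $\xi_0\in[0,1/D)$. As $\xi$ runs over the $n$ points of $\xi_0+D^{-1}\mathbb Z$ in $\mathbb T_k$, the vectors $n^{-1/2}(e(\xi hs))_{0\le s<n}$ form an orthonormal basis. The unitary $Z$ with eigenvalues $e(\xi h)$ in this basis is the cyclic left shift, up to a phase on the coordinate that wraps around. Thus $Zv_t=v_{t+1}$ within $\mathcal W$. With $t_0=\min\mathcal W$, we get
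$$\frac1n\sum_{t\in\mathcal W}v_tv_t^*\le\frac1n\sum_{j=0}^{n-1}Z^jv_{t_0}v_{t_0}^*Z^{-j}.$$
The right-hand side is diagonal in this basis, with entries $|\psi(\xi)|^2/D$. Taking the trace against $\Pi$ shows that its $d$ largest entries add up to $1-o(1)$, uniformly in $\xi_0$.

Let $S_k$ consist of the corresponding $d$ points for each $\xi_0$, breaking ties by index. Integrating over $\xi_0$ gives $|S_k|=d/D$ and $\int_{S_k}|\psi|^2\to1$. ■

The next lemma is a concentration-compactness argument in the manner of Lions (1984). We state it in the generality needed in Section 7. Inner products are linear in the first variable.

**Lemma 13** *Let the $\mathbb T_k$ be circles whose lengths tend to infinity, or copies of $\mathbb R$. Let $\psi_k$ be unit vectors of $L^2(\mathbb T_k;K)$, where $K=\mathbb C$ or $\ell^2$. Assume that*

- *$\chi_k(\zeta)=\int\langle\psi_k(\xi+\zeta),\psi_k(\xi)\rangle d\xi$ converges uniformly near $0$;*
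- *$\int_{S_k}|\psi_k|^2\to1$ for some sets with $\limsup|S_k|\le c<\infty$.*

*After passing to a subsequence, and composing each $\psi_k$ with an isometry if $K=\ell^2$, there are countably many sequences of centers $\omega_j^k$, whose mutual distances tend to infinity, and nonzero $b_j\in L^2(\mathbb R;K)$, such that*
$$\psi_k(\omega_j^k+\cdot)\to\hat b_j\ \text{in }L^2_{\rm loc},\qquad\sum_j\|b_j\|_2^2=1,\qquad\sum_j|\operatorname{sp}(b_j)|\le c .$$
*Moreover, let $\lambda_k$ be such that each $\omega_{j'}^k+\lambda_k-\omega_j^k$ either tends to infinity or converges to a real $\gamma_{jj'}$. Then $\chi_k(\lambda_k+\cdot)$ converges pointwise to the Fourier transform of*
$$\sum e(-\gamma_{jj'}x)\langle b_j(x),b_{j'}(x)\rangle, \tag{7}$$
*where the sum is over the pairs of the second kind.*

**Proof** For $0<\delta<1$, let $\psi_k^\delta(\xi)$ be the average of $\psi_k$ over $[\xi,\xi+\delta]$. Since $\|\tau_\zeta\psi_k-\psi_k\|_2^2=2-2\operatorname{Re}\chi_k(\zeta)$, the quantity $\epsilon(\delta)=\sup_k\|\psi_k^\delta-\psi_k\|_2$ tends to $0$ with $\delta$.

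Partition $\mathbb T_k$ into intervals of length between $1$ and $2$, ordered by decreasing mass of $|\psi_k|^2$. Let $\Omega$ be the set of points at distance more than $1$ from the first $M$ intervals. On $\Omega$, we have $|\psi_k^\delta|^2\le2/(\delta M)$. Restricting to $S_k$ gives
$$\limsup_k\|\psi_k\|_{L^2(\Omega)}\le\epsilon(\delta)+\sqrt{2c/(\delta M)} . \tag{8}$$

Pass to a subsequence along which the distance between the $i$-th and $i'$-th intervals is bounded or tends to infinity, for all $i,i'$. Choose one center in each class of intervals at bounded distance.

For fixed $\delta$, the functions $\psi_k^\delta(\omega_j^k+\cdot)$ are bounded and equicontinuous. If $K=\ell^2$, enumerate their values at rational points, over all $j$ and all rational $\delta$. By Gram–Schmidt, an isometry sends the $i$-th value into a finite-dimensional subspace that depends only on $i$. In both cases, the Arzelà–Ascoli argument and $\epsilon(\delta)\to0$ give limits $\hat b_j$ in $L^2_{\rm loc}$. Discard those that vanish. By (8), $\sum\|b_j\|_2^2=1$.

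The functions $1_{S_k}\psi_k$ have the same local limits. Hence, for every $R$,
$$\liminf_k|S_k\cap(\omega_j^k+[-R,R])|\ge|\operatorname{sp}(b_j)\cap[-R,R]| .$$
Any finitely many of these windows are eventually disjoint, so $\sum|\operatorname{sp}(b_j)|\le c$.

Finally, up to an arbitrarily small $L^2$ error, $\psi_k$ is eventually a finite sum of truncations of the $\hat b_j$ placed at the centers. Inserting this sum in $\chi_k$ and using Plancherel's formula gives (7). Each index is paired with at most one other, so (7) converges in $L^1$. ■

**Proof [of Proposition 11]** Apply Lemmas 12 and 13. With $\lambda_k=0$, formula (7) shows that $\nu$ has density $\sum|b_j|^2$.

Since $r$ is real, $\psi_k(-\xi)=\overline{\psi_k(\xi)}$. The $b_j$ account for all the mass, so reflection permutes the centers up to bounded distances. Along a subsequence, a center fixed by this permutation can be moved to $0$ or to $1/(2h)$, and its $b_j$ is then real. There are at most two such centers, and they give $g_1$ and $g_2$.

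The other centers can be taken in pairs $\pm\omega$, with functions $b$ and $\bar b$. Each pair gives one function $g_j=\sqrt2\,b$, whose spectrum is counted twice in $\sum|\operatorname{sp}(b_j)|$. ■

## 7. QWA Expressiveness

We now compare the three costs. Let $Q(y)=\sum_{\alpha\in\mathbb Z^m}q_\alpha e(\alpha\cdot y)$ be a nonnegative trigonometric polynomial with $q_0=1$. Put
$$\boldsymbol\Lambda=(\Lambda,\Lambda^2,\dots,\Lambda^m),\qquad f_\Lambda(x)=\operatorname{sinc}^2(x)\,Q(x\boldsymbol\Lambda).$$
For large $\Lambda$, this is a probability density, and $c_{\rm WA}(f_\Lambda)$ is twice the number of terms of $Q$.

Consider the ways of writing $Q$ as a finite sum $\sum|Q_j|^2$, with trigonometric polynomials $Q_j$. Let $s_1(Q)$ be the least total number of terms of the $Q_j$. Let $s_2(Q)$ be the least number of distinct frequencies that they use. Both are infinite if there is no such sum.

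**Proposition 14** *For $i=1,2$,*
$$s_i(Q)\le\liminf_{\Lambda\to\infty}c_i(f_\Lambda)\le\limsup_{\Lambda\to\infty}c_i(f_\Lambda)\le2s_i(Q).$$

**Proof** For the upper bound, use the functions $\operatorname{sinc}(x)Q_j(x\boldsymbol\Lambda)$ in Theorem 2(c), and their real and imaginary parts in Theorem 2(b).

For the lower bound, suppose that $\Lambda_k\to\infty$ and $c_i(f_{\Lambda_k})\to c<\infty$. Take optimal decompositions $(g_j)$ of $f_{\Lambda_k}$.

- If $i=2$, let $\psi_k=(\hat g_j)_j\in L^2(\mathbb R;\ell^2)$. Then $\chi_k=\hat f_{\Lambda_k}$.
- If $i=1$, keep finitely many $g_j$ that carry all but $1/k$ of the mass. Let $\psi_k\in L^2(\mathbb R;\mathbb C)$ be the normalized sum of widely separated translates of their transforms. By the Riemann–Lebesgue lemma, we can ensure that $\chi_k-\hat f_{\Lambda_k}\to0$ uniformly on $|\zeta|\le\Lambda_k^{m+1}$.

In both cases Lemma 13 applies, and $\chi_k(\alpha\cdot\boldsymbol\Lambda_k+\cdot)$ tends to the transform of $q_\alpha\operatorname{sinc}^2$. After a further extraction, (7) gives, for every $\alpha\in\mathbb Z^m$,
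$$q_\alpha\operatorname{sinc}^2(x)=\sum_{(j,j')\in\mathcal P_\alpha}e(-\gamma_{jj'}x)\langle b_j(x),b_{j'}(x)\rangle . \tag{9}$$
Here $\mathcal P_\alpha$ is the set of pairs for which $\omega_j^k-\omega_{j'}^k-\alpha\cdot\boldsymbol\Lambda_k$ stays bounded. By (1), the series converges uniformly, so (9) holds at every point.

For $\alpha=0$, it reads $\operatorname{sinc}^2=\sum|b_j|^2$. Each $b_j$ therefore vanishes on $\mathbb Z\setminus\{0\}$. Comparing Fourier coefficients gives $\sum_{l\in\mathbb Z}\hat b_j(\xi+l)=b_j(0)$ for almost every $\xi$. So $b_j(0)\neq0$ implies $|\operatorname{sp}(b_j)|\ge1$, and at most $c$ of the $b_j(0)$ are nonzero.

Call $j$ and $j'$ equivalent if $(j,j')$ lies in some $\mathcal P_\alpha$. This $\alpha$ is unique, and it is additive along chains. Hence there are labels $\alpha_j\in\mathbb Z^m$ such that equivalent indices satisfy $(j,j')\in\mathcal P_{\alpha_j-\alpha_{j'}}$. Setting $x=0$ in (9) gives
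$$Q(y)=\sum_{\text{classes }C}\Big|\sum_{j\in C}b_j(0)e(\alpha_j\cdot y)\Big|^2 .$$
If $i=1$, the coefficients are scalars, so $s_1(Q)\le c$. If $i=2$, expanding them in an orthonormal basis of their span gives $s_2(Q)\le c$. ■

**Theorem 15** *Among laws whose three costs are finite, each of the ratios*
$$c_1/c_2,\qquad c_{\rm WA}/c_1,\qquad c_2/c_{\rm WA}$$
*is unbounded.*

**Proof** Each $f_\Lambda$ with a large integer $\Lambda$ has finite costs. Indeed, the Fejér–Riesz theorem writes $Q(x\boldsymbol\Lambda)$ as the squared modulus of a trigonometric polynomial in $x$.

For the first ratio, take $Q=\sum_{i,j\le m}C_{ij}e(y_i-y_j)$. Choose $C$ real and positive definite, with trace $1$ and algebraically independent entries above the diagonal. Factoring $C$ shows that $s_2(Q)\le m$. These entries are polynomials in $s_1(Q)$ complex numbers and their conjugates, so $2s_1(Q)\ge\binom m2$. By Proposition 14, $\liminf_\Lambda c_1/c_2\ge(m-1)/8$.

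For the second, take $Q=\frac1m|\sum_{i\le m}e(y_i)|^2$. Then $c_1\le2m$, while $c_{\rm WA}=2(m^2-m+1)$.

For the third, take the form $u_1^4u_2^2+u_1^2u_2^4+u_3^6-3u_1^2u_2^2u_3^2$, which is nonnegative but not a sum of squares of polynomials (Motzkin, 1967). Substitute $u_i=\sin2\pi y_i$ and normalize to obtain $Q$. If $Q=\sum|Q_j|^2$, the lowest-order Taylor terms at $0$ would write the form as a sum of squares. So $s_2(Q)=\infty$, and $c_2(f_\Lambda)\to\infty$ while $c_{\rm WA}(f_\Lambda)$ stays constant. ■

The second letter helps to match a whole distribution. It does not help to minimize an expected loss.

**Proposition 16** *Let $\varphi$ be a nonnegative Borel function and $0<c<\infty$. For every $m\ge1$,*
$$\inf_{c_m(\nu)\le c}\int\varphi\,d\nu=\inf\Big\{\int\varphi g^2:\ g\text{ real},\ \|g\|_2=1,\ |\operatorname{sp}(g)|\le c\Big\}.$$

**Proof** By Theorem 2, each density $g^2$ on the right has $c_m\le c_1\le c$. Conversely, every law with $c_m\le c$ is a mixture of such densities, namely the $g_j^2/\|g_j\|_2^2$ from Theorem 2(b). ■

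## 8. Conclusion and Further Work

At the finest scale, the length distributions of QWAs are exactly the sums of squares of functions with a common spectrum of finite measure. That measure is the number of states needed per unit of delay. One-letter QWAs pay for each square separately, and WAs pay for the spectrum of the density itself.

Three questions remain open. For laws of infinite cost, such as the Gaussian, one would like the number of states as a function of the approximation error. We have not treated lengths with bounded fluctuations, where $h_k$ does not tend to $0$. Finally, the spectral algorithm of Bailly (2011) is proved consistent when the nonnegative root $\sqrt p$ is rational. Our constructions use roots that change sign, and we do not know the cost for that subclass.
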